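# Asymptotically sharp rank estimates for the ESPRIT algorithm with clustered nodes

Claude

*Autonomous unpublished manuscript*

Let the exponential sum $h(k)=c_1z_1^k+\ldots+c_Mz_M^k$ be sampled for $k=0,\ldots,N-1$. The ESPRIT algorithm reads off the order $M$ as the numerical rank of a Hankel matrix with window length $L$. We determine how large this numerical rank can be, for the most favourable coefficients, if $m$ of the nodes form a cluster. We assume that $m\to\infty$, $m/N\to0$ and $L/N\to\lambda\in(0,\frac12]$, and that the cluster has radius $o(m/N)$ and damping factor $2\gamma m/N$. For an explicit number $d=d(\lambda,\gamma)$ and each $\varepsilon>0$, we prove that the last $(d-\varepsilon)m$ of the $M$ signal singular values are exponentially small in $m$ relative to the largest one. This holds for all coefficients and all positions of the remaining nodes. For a cluster without further nodes, we construct coefficients for which the first $(1-d-\varepsilon)m$ singular values are asymptotically equal. In particular, for $L\approx N/2$ asymptotically at most two thirds of an undamped cluster are counted, and the fraction $2/3$ is best possible.

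*Key words and phrases*: ESPRIT algorithm, exponential sum, clustered nodes, rectangular Hankel matrix, numerical rank, logarithmic potential.

AMS *Subject Classifications*: 15A18, 31A05, 65F35, 94A12.

## 1 Introduction

We consider an *exponential sum of order* $M$,

$$h(k):=\sum_{j=1}^M c_j\,z_j^k\quad(k=0,\ldots,N-1),\tag{1.1}$$

with distinct *nodes* $z_j\in\mathbb C$ and coefficients $c_j\ne0$. For a *window length* $L\le K:=N-L+1$, its *trajectory matrix* is

$$\boldsymbol H_{L,K}:=\big(h(\ell+k)\big)_{\ell,k=0}^{L-1,K-1}.\tag{1.2}$$

Let $\sigma_1\ge\sigma_2\ge\ldots$ be the singular values of (1.2), with $\sigma_n:=0$ for $n>L$. In the ESPRIT method [16], as formulated by Potts and Tasche [15, Algorithm 3.4], the order is estimated by the *numerical rank*. This is the number of singular values which are at least $\varepsilon_0$ times the largest one, where $\varepsilon_0$ is a tolerance.

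The error analysis in [15] requires noise that is small compared with $\sigma_M$. The lower bound for $\sigma_M$ in [15, Theorem 5.4] deteriorates exponentially with $M$, and it uses the coefficients only through $\min|c_j|$. One may therefore ask how much can be gained from further information on the coefficients.

The known estimates rest on the factorization of (1.2) into two Vandermonde matrices and $\operatorname{diag}(c_j)$. The conditioning of the Vandermonde factors has been studied for separated nodes in [5, 13, 1], and for closely spaced nodes in [3, 4, 18]. Error bounds for ESPRIT with clustered nodes are given in [12, 8]. These results do not decide our question, because the terms of (1.1) can cancel. For instance, take any distinct nodes in the open unit disk, and let $c_j$ be the residues of $\prod_j(1-\bar z_jz)/(z-z_j)$. Then the *infinite* Hankel matrix has $M$ singular values equal to 1, however close the nodes are (see [14]). For finite matrices, rapid decay of the singular values is known in the real positive definite case [6]. For nodes on a Fourier grid, [9] studies how the phases of the coefficients affect the ratio of nuclear and Frobenius norm.

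Here we determine the best case for a large cluster. Fix $\lambda\in(0,\frac12]$ and $\gamma\ge0$. For given $N$ and $L$, we call $z_1,\ldots,z_m$ an *$\eta$-cluster of type $(\lambda,\gamma)$* if, for some $\vartheta\in\mathbb R$,

$$\frac1\eta\le m\le\eta N,\qquad\Big|\frac LN-\lambda\Big|\le\eta,\qquad\big|z_j-\mathrm e^{\mathrm i\vartheta-2\gamma m/N}\big|\le\eta\,\frac mN\quad(j=1,\ldots,m).\tag{1.3}$$

Put $t_+:=\max\{t,0\}$ and

$$r(x):=\begin{cases}\dfrac{|x|\sqrt{(x^2+\gamma^2-1)_+}}{x^2+\gamma^2}&\text{if }\gamma<1,\\[3mm]1-\dfrac{\gamma}{x^2+\gamma^2}&\text{if }\gamma\ge1,\end{cases}\qquad d=d(\lambda,\gamma):=\frac1\pi\int_{\mathbb R}\big(1-\lambda-r(x)\big)_+\,\mathrm dx,\tag{1.4}$$

where $r(0):=0$ for $\gamma=0$. For each $\varepsilon>0$ and sufficiently small $\eta>0$, we prove the following two statements.

* If $m$ of the $M$ nodes form an $\eta$-cluster, then $\sigma_n\le\mathrm e^{-\eta m}\sigma_1$ for $n\ge M-(d-\varepsilon)m$. Nothing is assumed about the coefficients or the other nodes (Theorem 3.2).
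* For every $\eta$-cluster with $M=m$, there are coefficients such that $\sigma_n\ge(1-\varepsilon)\sigma_1$ for $n\le(1-d-\varepsilon)m$ (Theorem 4.1).

One has $d(\frac12,0)=\frac13$, and $d>0$ exactly if $\lambda\gamma<1$. In this range no assumption on the coefficients can remove the exponential factor from the bound for $\sigma_M$, measured against $\sigma_1$. The number $\eta$ comes from a compactness argument and is not explicit, so we make no assertion about small clusters.

The proofs use standard tools of weighted potential theory [17]. Extremal problems for polynomials with a zero of high order go back to [10], and rational functions are used to bound singular values in [6]. The count behind (1.4) is a time–frequency count in the spirit of Landau [11].

Section 2 provides two extremal subharmonic functions. We prove the upper bound in Section 3 and construct the extremal exponential sums in Section 4. Section 5 contains the consequences for ESPRIT and some examples.

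We write $\xi=x+\mathrm iy$, $\kappa:=1-\lambda$ and $\Sigma_t:=\{x\in\mathbb R:|x|\ge t\}$. The unit mass at $\xi$ is $\delta_\xi$, and $\mathrm dx$ is the Lebesgue measure on the real axis. The *Riesz measure* of a function $\phi$ is $\mathcal R\phi:=\frac1{2\pi}\Delta\phi$, and the potential of a measure $\mu$ is $U^\mu(\xi):=\int\log|\xi-\zeta|\,\mathrm d\mu(\zeta)$. The space of polynomials of degree at most $n$ is $\mathcal P_n$. The norms $\|\cdot\|_{L^p}$ refer to normalized arc length on the unit circle. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ are the spectral and Frobenius norms. The letters $c$, $C$ denote positive constants which may change from line to line.

## 2 Extremal subharmonic functions

We use the following compactness theorem [7, Theorem 4.1.9]. Let $\phi_m$ be subharmonic in $\mathbb C$ and locally uniformly bounded above. Then a subsequence converges either in $L^1_{\mathrm{loc}}$ to a subharmonic function $\phi$, or locally uniformly to $\phi\equiv-\infty$. For any sequence converging in this way,

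$$\limsup_m\,\sup_X\,(\phi_m-G)\le\sup_X\,(\phi-G)\tag{2.1}$$

for every compact set $X$ and every continuous function $G$ on $X$. In the first case $\mathcal R\phi_m\to\mathcal R\phi$ weakly. In the second case we regard all lower bounds for $\mathcal R\phi$ as satisfied.

It follows that weak convergence of positive measures on a fixed compact set implies convergence of their potentials in $L^1_{\mathrm{loc}}$. We also recall that $\phi(\xi)=-\infty$ if $\mathcal R\phi$ has an atom at $\xi$.

Let $b:=\max\{1,\gamma\}$ and $a:=\sqrt{b^2-\gamma^2}$. For $\xi\notin\Sigma_a$, let $\omega(\xi):=\sqrt{a^2-\xi^2}$ be the root with positive real part, and set

$$u(\xi):=\operatorname{Re}\omega(\xi)+\log|\xi-\mathrm i\gamma|-\log|b+\omega(\xi)|.\tag{2.2}$$

Further let $s(x):=\gamma/(x^2+\gamma^2)$, with $s:=0$ for $\gamma=0$, and let $r^{\pm}:=r\mp s$. By $\partial_{|y|}$ we denote the derivative in the direction away from the real axis.

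**Lemma 2.1**

*(i) The function $u-\log|\xi-\mathrm i\gamma|$ is harmonic outside $\Sigma_a$ and extends continuously to $\mathbb C$. We have $u=0$ on $\Sigma_a$, $u<0$ on $(-a,a)$, and $u\le|y|$ everywhere. Moreover $u-|y|\to0$ as $\xi\to\infty$.*

*(ii) In each closed half-plane $\pm y\ge0$, with $\mathrm i\gamma$ removed, $\partial_{|y|}u$ is continuous, tends to $1$ at infinity, and equals $r^\pm$ on the real axis. Consequently $\mathcal Ru=\delta_{\mathrm i\gamma}+\frac1\pi r\,\mathrm dx$.*

*(iii) On $[a,\infty)$ the even functions $r$, $r^+$, $r^-$ increase strictly to $1$, except that $r^-\equiv1$ for $\gamma\ge1$. Further, $\frac1\pi\int_{\mathbb R}(1-r)\,\mathrm dx=1$.*

*Proof.* 1) On $\Sigma_a$ the boundary values of $\omega$ are $\omega(x\pm\mathrm i0)=\mp\mathrm i\,(\operatorname{sgn}x)\sqrt{x^2-a^2}$. Thus $|b+\omega|^2=x^2+\gamma^2$ and $u=0$ there. If $a>0$, then $b=1$, and on $(-a,a)$ we get $u=\omega-\operatorname{artanh}\omega<0$. The behaviour at infinity follows from $\omega=\mp\mathrm i\xi+O(1/|\xi|)$. The maximum principle in both half-planes gives $u\le|y|$.

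2) For $\gamma<1$, differentiation yields

$$\partial_yu=\operatorname{Re}\Big(\frac{-\mathrm i\xi}{1+\omega}+\frac{\mathrm i}{\xi-\mathrm i\gamma}\Big).$$

For $\gamma\ge1$ we have $u=y+\log|\xi-\mathrm i\gamma|-\log|\xi+\mathrm i\gamma|$ if $y\ge0$, and $u=-y$ if $y\le0$. These formulas give the assertions on $\partial_{|y|}u$. The density of $\mathcal Ru$ on the axis is $(r^++r^-)/(2\pi)=r/\pi$.

3) The monotonicity is clear for $\gamma\ge1$. For $\gamma<1$ and $x>a$, put $t:=1/(x^2+\gamma^2)\in(0,1)$. Then $r=\sqrt{(1-\gamma^2t)(1-t)}$ and $s=\gamma t$. The inequality of arithmetic and geometric means gives

$$-\frac{\mathrm dr}{\mathrm dt}=\frac{\gamma^2(1-t)+(1-\gamma^2t)}{2r}>\gamma,$$

which proves the monotonicity.

By Jensen's formula, for $R>\gamma$ the mean of $u-|y|$ over $|\xi|=R$ has the derivative $1-\frac1\pi\int_{-R}^R(1-r)\,\mathrm dx$ with respect to $\log R$. This derivative is monotone and the mean tends to $0$. Hence the derivative tends to $0$. ■

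From (iii) we obtain

$$1-d=\frac1\pi\int_{\mathbb R}\min\{\lambda,\,1-r(x)\}\,\mathrm dx>0.\tag{2.3}$$

Moreover $d>0$ if and only if $\lambda\gamma<1$. In this case there is a unique $x_0>a$ with $r(x_0)=\kappa$, and we define

$$v:=u-\kappa|y|+s(x_0)\,y,\qquad v_-:=v_+-v,\qquad\Phi:=v_+-s(x_0)\,y,\qquad\mu:=\frac1\pi(\kappa-r)_+\,\mathrm dx.$$

The measure $\mu$ has mass $d$ and support $[-x_0,x_0]$. The function $\Phi$ is continuous and vanishes on $\mathbb R$.

**Lemma 2.2** *Let $\lambda\gamma<1$. Then $v_-$ has compact support, which meets $\mathbb R$ only within $[-x_0,x_0]$. There is a compactly supported positive measure $\nu$ of mass $1-d$ such that*

$$\mathcal R\Phi=\nu+\frac1\pi(r-\kappa)_+\,\mathrm dx,\qquad U^\mu+U^\nu=\log|\xi-\mathrm i\gamma|+v_-.\tag{2.4}$$

*Proof.* For $\pm y\ge0$ we have $v=u-r^\pm(x_0)|y|$. If $\gamma\ge1$, then $v$ vanishes in the lower half-plane. In all other cases, the boundary value $r^\pm(x)-r^\pm(x_0)$ of $\partial_{|y|}v$ is negative for $a\le|x|<x_0$ and positive for $|x|>x_0$, and $\partial_{|y|}v$ has a positive limit at infinity. Together with Lemma 2.1 (i), this shows:

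* $v\le0$ near each point of $(-x_0,x_0)$;
* $v\ge0$ near each real point with $|x|>x_0$;
* $v\ge0$ for large $|\xi|$.

The assertion on $v_-$ follows.

The function $v_+$ is continuous and is subharmonic off the axis. On the axis it takes its minimum value $0$, so it is subharmonic in $\mathbb C$. By continuity, $\mathcal Rv_+=\mathcal R\Phi$ has no atoms. Hence, by the first two properties, its restriction to $\mathbb R$ is $\frac1\pi(r-\kappa)_+\,\mathrm dx$. Let $\nu$ be its restriction to $\mathbb C\setminus\mathbb R$. By the third property, $\nu$ has compact support.

Since $\mathcal Rv=\delta_{\mathrm i\gamma}+\frac1\pi(r-\kappa)\,\mathrm dx$, we find $\mathcal Rv_-=\mu+\nu-\delta_{\mathrm i\gamma}$. A compactly supported function is the potential of its Riesz measure, and this measure has total mass zero. This gives the remaining assertions. ■

**Lemma 2.3** *Let $\phi$ be subharmonic in $\mathbb C$. In (ii) and (iii) assume that $\lambda\gamma<1$ and $\phi(\pm x_0)=-\infty$.*

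*(i) If $\phi\le|y|$ and $\mathcal R\phi\ge\delta_{\mathrm i\gamma}$, then $\phi\le u$.*

*(ii) If $\phi\le\lambda|y|$ and $\mathcal R\phi\ge\nu$, then $\phi\le\Phi$ in $\mathbb C$ and $\phi<0$ on $[-x_0,x_0]$.*

*(iii) If $\phi\le\kappa|y|$, then $\phi<\kappa|y|$ for $y\ne0$.*

*Proof.* In case (i), $\phi-u$ extends subharmonically to $\mathbb C\setminus\Sigma_a$. It is bounded above by $|y|-u$, which tends to zero at $\Sigma_a$ and at infinity. The maximum principle gives the assertion.

In case (ii), $\phi-\Phi$ is subharmonic in the connected set $\mathbb C\setminus\Sigma_{x_0}$ by (2.4). Since $\Phi\ge u-\kappa|y|$, we have $\phi-\Phi\le|y|-u$, and as before $\phi\le\Phi$. Equality at one point of $\mathbb C\setminus\Sigma_{x_0}$ would imply equality in the whole set. This is impossible, because $\phi$ is upper semicontinuous and $\phi(x_0)=-\infty$.

The last argument, applied to $\phi-\kappa|y|$ in each half-plane, proves (iii). ■

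## 3 Upper bound of the numerical rank

With the samples (1.1) we associate the linear functional

$$\Lambda(w):=\sum_{k=0}^{N-1}w_k\,h(k)=\sum_{j=1}^Mc_j\,w(z_j)\qquad\Big(w(z)=\sum_{k=0}^{N-1}w_kz^k\Big).$$

Then (1.2) is the matrix of the bilinear form $\Lambda(fg)$ on $\mathcal P_{L-1}\times\mathcal P_{K-1}$.

We need the following extension theorem [2]. There is an absolute constant $C_0$ such that the entries of any square Toeplitz matrix $\boldsymbol T=(t_{k-\ell})$ are the corresponding Fourier coefficients of a function bounded by $C_0\|\boldsymbol T\|_2$. After reversing the order of the rows, this applies to square Hankel matrices.

**Lemma 3.1** *For all $w\in\mathcal P_{N-1}$ we have $|\Lambda(w)|\le C_0\,(N/L+2)\,\sigma_1\,\|w\|_{L^1}$.*

*Proof.* We split $w$ into the polynomials

$$w^{(j)}(z):=\sum_k\big(1-|k-jL|/L\big)_+\,w_kz^k\qquad(j=0,\ldots,\lceil(N-1)/L\rceil).$$

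Each is the convolution of $w$ with a modulated Fejér kernel, so $\|w^{(j)}\|_{L^1}\le\|w\|_{L^1}$. Its exponents lie in a block of $2L-1$ consecutive integers of $[0,N-1]$. The $L\times L$ Hankel matrix of this block is a submatrix of (1.2). Hence $|\Lambda(w^{(j)})|\le C_0\sigma_1\|w\|_{L^1}$. ■

Both main theorems are proved along sequences of $\eta$-clusters with $\eta\to0$. We suppress the sequence index, and all limits refer to such a sequence. A rotation of the nodes multiplies (1.2) by unitary diagonal matrices, so we may take $\vartheta=0$. We use the substitution

$$z=\mathrm e^{2\mathrm i\tau\xi},\qquad\tau:=m/N\to0.\tag{3.1}$$

The unit circle corresponds to $|x|\le\pi/(2\tau)$, $y=0$, with the measure $\frac\tau\pi\,\mathrm dx$. The nodes of the cluster correspond to points $\xi_j$ with $\max_{j\le m}|\xi_j-\mathrm i\gamma|\to0$.

**Theorem 3.2** *For all $\lambda\in(0,\frac12]$, $\gamma\ge0$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If $m$ of the nodes of* (1.1) *form an $\eta$-cluster of type $(\lambda,\gamma)$, then*

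$$\sigma_n\le\mathrm e^{-\eta m}\,\sigma_1\qquad\text{for all }n\ge M-\big(d(\lambda,\gamma)-\varepsilon\big)\,m.$$

*The order $M$, the coefficients and the other $M-m$ nodes are arbitrary.*

*Proof.* Since $\sigma_n=0$ for $n>M$, we may assume $d>0$. If the assertion fails, there is a sequence with $\eta\to0$ and $\sigma_n>\mathrm e^{-\eta m}\sigma_1$ for some $n\ge M-(d-\varepsilon)m$. We shall show that $\sigma_n\le\mathrm e^{-cm}\sigma_1$ along a subsequence, which is a contradiction. Put

$$p_1(z):=\prod_{j\le m}(z-z_j),\qquad p_2(z):=\prod_{j>m}(z-z_j).$$

The idea is to replace $fg$, for $f$ and $g$ in suitable subspaces, by an exponentially small polynomial which is congruent to $fg$ modulo $p_1p_2$.

1) *A rational multiplier.* The points $\xi$ with $z^K=1$ form the grid $\frac{\pi}{\tau K}\mathbb Z$, which has $(\kappa+o(1))\,m/\pi$ points per unit length. The density of $\mu$ is at most $\kappa/\pi$. Hence we can select distinct grid points $\beta_1,\ldots,\beta_{m'}\in[-x_0,x_0]$ with $\frac1m\sum\delta_{\beta_j}\to\mu$. Then $m'/m\to d$, and we can select $\alpha_1,\ldots,\alpha_{m-m'}\in\operatorname{supp}\nu$ with $\frac1m\sum\delta_{\alpha_j}\to\nu$. Define

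$$A(z):=\prod_j(z-\mathrm e^{2\mathrm i\tau\alpha_j}),\quad B(z):=\prod_j(z-\mathrm e^{2\mathrm i\tau\beta_j}),\quad Q:=\frac{p_1}{AB},\quad\Theta:=(z^K-1)\,Q.$$

For small $\tau$, the polynomial $B$ divides $z^K-1$. Thus $\Theta=T/A$, where $T$ is a polynomial multiple of $p_1$.

Consider the identity

$$\mathrm e^{2\mathrm i\tau\xi}-\mathrm e^{2\mathrm i\tau\zeta}=2\mathrm i\tau\,(\xi-\zeta)\cdot\Big[\mathrm e^{\mathrm i\tau(\xi+\zeta)}\,\frac{\sin\tau(\xi-\zeta)}{\tau(\xi-\zeta)}\Big]\tag{3.2}$$

for $|x|\le\pi/(2\tau)$ and bounded $y$, $\zeta$. The modulus of the bracket is bounded above and away from zero, and it changes by a factor $1+O(\tau)$ when $\zeta$ varies. Both $p_1$ and $AB$ have degree $m$. Therefore

$$|Q(z)|=\mathrm e^{O(\tau m)}\,\frac{\prod_{j\le m}|\xi-\xi_j|}{\prod_j|\xi-\alpha_j|\,\prod_j|\xi-\beta_j|}.$$

Choose $R>x_0+1$ so that the supports of $\mu$, $\nu$ and $v_-$ lie in $|\xi|\le R/2$. By (2.4) we obtain

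$$\tfrac1m\log|Q|\to-v_-\quad\text{in }L^1_{\mathrm{loc}},\tag{3.3}$$

$$|Q|\ge\mathrm e^{-o(m)}\quad\text{uniformly on each compact set on which }v\ge0,\tag{3.4}$$

$$|Q|\le\mathrm e^{o(m)}\quad\text{uniformly for }y=0,\ R\le|x|\le\pi/(2\tau).\tag{3.5}$$

For (3.4), note that such a set does not contain $\mathrm i\gamma$, and apply (2.1) to the denominator. For (3.5), note that the functions $\zeta\mapsto\log|1-\zeta/x|$ with $|x|\ge R$ are uniformly bounded and equicontinuous on $|\zeta|\le3R/4$.

2) *Two subspaces.* Let $D$ be the monic polynomial with zeros of order $\lfloor\varepsilon m/5\rfloor$ at the two points $\mathrm e^{\pm2\mathrm i\tau x_0}$. Consider the multiples of $p_2AD$ in $\mathcal P_{L-1}$ and the multiples of $D$ in $\mathcal P_{K-1}$. The codimensions of these spaces add up to at most $M-m'+4\varepsilon m/5$, which is less than $n$ for large $m$.

Thus (1.2) differs from its compression to these spaces by a matrix of rank less than $n$. Hence there are polynomials $f\in\mathcal P_{L-1}$ and $g\in\mathcal P_{K-1}$ with

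$$p_2AD\mid f,\qquad D\mid g,\qquad\|f\|_{L^2}=\|g\|_{L^2}=1,\qquad\sigma_n\le|\Lambda(fg)|.\tag{3.6}$$

The subharmonic functions

$$\phi_m:=\frac1m\log\big|N^{-1/2}\mathrm e^{-\mathrm i\tau(L-1)\xi}f(z)\big|,\qquad\psi_m:=\frac1m\log\big|N^{-1/2}\mathrm e^{-\mathrm i\tau(K-1)\xi}g(z)\big|$$

satisfy $\phi_m\le\frac LN|y|$ and $\psi_m\le\frac KN|y|$, by the Cauchy–Schwarz inequality. Along a subsequence they have limits $\phi\le\lambda|y|$ and $\psi\le\kappa|y|$. By (3.6) we have $\mathcal R\phi\ge\nu$, and both Riesz measures have atoms at $\pm x_0$.

Lemma 2.3 and upper semicontinuity now give $\phi\le\Phi$ and a number $x_1\in(x_0,x_0+1)$ such that $\phi<0$ on $[-x_1,x_1]$ and

$$\psi<\kappa|y|\quad\text{if }y\ne0\ \text{ or }\ x_0\le|x|\le x_1.\tag{3.7}$$

In particular, (2.1) yields

$$|f(z)|\le\sqrt N\,\mathrm e^{-cm}\qquad(\xi\in[-x_1,x_1]).\tag{3.8}$$

3) *The polynomial $F:=f\Theta$.* Since $A\mid f$, this is a polynomial of degree at most $L-1+K=N$. The subharmonic function $\frac1m\log|N^{-1/2}\mathrm e^{-\mathrm im\xi}F(z)|$ equals

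$$\phi_m+\tfrac1m\log|2\sin(\tau K\xi)|+\tfrac1m\log|Q|.$$

By (2.1), it is at most $\Phi+\kappa|y|+\frac1m\log|Q|+o(1)$, locally uniformly. By (3.3), this majorant converges in $L^1_{\mathrm{loc}}$ to

$$\Phi+\kappa|y|-v_-=u\le|y|.$$

The sub-mean value inequality on disks of arbitrarily small fixed radius gives $|F(z)|\le\sqrt N\,\mathrm e^{o(m)}$ for $\xi\in[-R,R]$. This interval has measure $O(m/N)$ on the circle. On the rest of the circle we have $|F|\le\mathrm e^{o(m)}|f|$ by (3.5). Thus

$$\|F\|_{L^2}\le\mathrm e^{o(m)}.\tag{3.9}$$

4) *A contour.* The compact set $Z:=\operatorname{supp}v_-\cup[-x_0,x_0]$ contains $\mathrm i\gamma$ in its interior, and $Z\cap\mathbb R=[-x_0,x_0]$. Fix $\rho>0$ so small that $Z':=\{\xi:\operatorname{dist}(\xi,Z)\le3\rho\}$ meets $\mathbb R$ only within $[-x_1,x_1]$.

For large $m$, tile the plane by a grid of closed squares with side length in $[\rho,2\rho]$. Place the vertical sides on lines $x\in\frac\pi{\tau K}(\mathbb Z+\frac12)$, and let the real axis bisect one row. Let $\Omega$ be the interior of the union of the squares which meet $Z$, and let $\Gamma$ be its positively oriented boundary. Then $Z\subset\Omega\subset Z'$, and $\Gamma$ consists of a bounded number of sides.

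A side of $\Gamma$ that crosses $\mathbb R$ does so outside $[-x_0,x_0]$. Therefore $\Gamma$ lies in the fixed compact set

$$X:=\{\xi\in Z':\ v(\xi)\ge0\}\cap\{\xi:\ |y|\ge\rho/2\ \text{ or }\ |x|\ge x_0\}.$$

By (3.7) and (2.1), we have $\psi_m\le\kappa|y|-c$ on $X$ for large $m$. On the vertical sides $z^K$ is negative, and on the horizontal sides $|y|\ge\rho/2$. Hence $|2\sin(\tau K\xi)|\ge\frac12\mathrm e^{\tau K|y|}$ on $\Gamma$ for large $m$. With (3.4) we conclude that

$$|g(z)/\Theta(z)|\le\sqrt N\,\mathrm e^{-cm}\qquad(\xi\in\Gamma).\tag{3.10}$$

5) *Replacement of $fg$.* For small $\tau$ the map (3.1) is injective on $Z'$, and we identify $\Omega$ and $\Gamma$ with their images. Let $S(z)$ be the sum of the principal parts of $g/\Theta=gA/T$ at its poles in $\Omega$. Then $TS$ is a polynomial, and $S(z)=O(1/z)$ at infinity. Thus

$$w:=FS=(f/A)\,TS\in\mathcal P_{N-1},\qquad fg-w=(f/A)\,(gA-TS).$$

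The factor $f/A$ is divisible by $p_2$. The polynomial $gA-TS$ is the product of $T$ and a function holomorphic in $\Omega$. Since $\Omega$ contains the cluster, this polynomial is divisible by $p_1$. Consequently $\Lambda(fg)=\Lambda(w)$.

Let $\mathbf 1_\Omega$ be the indicator function of $\Omega$. Off $\Gamma$, the residue theorem gives

$$S=\mathbf 1_\Omega\,\frac g\Theta-J,\qquad J(z):=\frac1{2\pi\mathrm i}\int_\Gamma\frac{g(z')}{\Theta(z')}\,\frac{\mathrm dz'}{z'-z}.$$

By (3.2) and (3.10), on the unit circle we have

$$|J(\mathrm e^{2\mathrm i\tau x})|\le C\sqrt N\,\mathrm e^{-cm}\int_\Gamma\frac{|\mathrm d\zeta|}{|\zeta-x|},$$

where the last integral is taken in the $\xi$-plane. This integral is $O(1/|x|)$ at infinity and has only logarithmic singularities, at the vertical sides which cross $\mathbb R$. It is therefore uniformly bounded in $L^2(\mathbb R)$, and $\|J\|_{L^2}\le C\sqrt m\,\mathrm e^{-cm}$.

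Now $w=\mathbf 1_\Omega fg-FJ$. Using (3.8), (3.9) and $|g|\le\sqrt N$ on the circle, we arrive at

$$\|w\|_{L^1}\le\frac{2\tau x_1}{\pi}\,N\,\mathrm e^{-cm}+\|F\|_{L^2}\|J\|_{L^2}\le\mathrm e^{-cm+o(m)}.$$

Since $N/L$ is bounded, (3.6) and Lemma 3.1 give $\sigma_n\le\mathrm e^{-cm+o(m)}\sigma_1$. This is the desired contradiction. ■

## 4 Exponential sums of maximal numerical rank

Now we show that $d(\lambda,\gamma)$ cannot be replaced by a larger number. We build a signal from short pulses near the two ends of the sampling interval. Then we prove that it is exponentially close to an exponential sum with the prescribed nodes.

**Theorem 4.1** *For all $\lambda\in(0,\frac12]$, $\gamma\ge0$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For every $\eta$-cluster of type $(\lambda,\gamma)$, consisting of $m$ distinct nodes, there are nonzero coefficients such that the exponential sum* (1.1) *with $M=m$ satisfies*

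$$\sigma_n\ge(1-\varepsilon)\,\sigma_1\qquad\text{for all }n\le\big(1-d(\lambda,\gamma)-\varepsilon\big)\,m.$$

*Proof.* We may assume $\varepsilon<1-d$, and we put $\varepsilon':=\varepsilon^2/3$. Given any sequence of clusters with $\eta\to0$, it suffices to find such coefficients along a subsequence.

1) *The pulses.* If $\lambda\gamma\ge1$, set $x_0:=0$. The functions

$$\ell^\pm(x):=1-r^\pm\big(\max\{|x|,x_0\}\big)$$

are continuous, nonnegative and nonincreasing in $|x|$. Their sum is $2\min\{\lambda,1-r\}$. By (2.3), lower Riemann sums provide finitely many pairs $(I,t)$ with the following properties:

* Each $I$ is a compact interval, and the numbers $t$ are distinct and satisfy $0<|t|<1$.
* The intervals with $t<0$ are disjoint, and $1-|t|<\ell^+$ on $I$.
* The intervals with $t>0$ are disjoint, and $1-|t|<\ell^-$ on $I$.
* We have $\frac1{2\pi}\sum(1-|t|)\,|I|\ge1-d-\varepsilon'$.

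These pairs do not depend on $m$. With $k_t:=N(1+t)/2$, define

$$\chi_I(\xi):=\sqrt{\frac m\pi}\int_I\mathrm e^{-m(\xi-x')^2}\,\mathrm dx',\qquad h_{I,t}(k):=\frac\tau\pi\int_{\mathbb R}\chi_I(x)\,\mathrm e^{2\mathrm i\tau x(k-k_t)}\,\mathrm dx.$$

Evaluating the Fourier integral, we find

$$|h_{I,t}(k)|=\frac{|\sin(\tau|I|(k-k_t))|}{\pi\,|k-k_t|}\;\mathrm e^{-m(k-k_t)^2/N^2}.\tag{4.1}$$

Let $h_*:=\sum h_{I,t}$, and let $\boldsymbol H_*$ be its trajectory matrix.

2) *The norms of $\boldsymbol H_*$.* First consider only the pulses with $t<0$. For small $\tau$, the translates of their intervals by multiples of $\pi/\tau$ are disjoint. So the periodization of $\sum\chi_I$ is at most $1$. The corresponding bilinear form is therefore bounded by $\|fg\|_{L^1}$, and its matrix has spectral norm at most $1$. The same holds for the pulses with $t>0$.

Fix a small $\rho>0$ and truncate each pulse to the indices with $|k-k_t|<\rho N$. By (4.1), this changes its trajectory matrix by $O(m\,\mathrm e^{-m\rho^2})$ in the Frobenius norm. The truncated pulses have disjoint supports.

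Since $\ell^+(0)+\ell^-(0)\le2\lambda$, for small $\rho$ and large $m$ there are integers $L_1,L_2\ge0$ with $L_1+L_2\le L$ such that these supports lie in $[0,L_1)$ for $t<0$ and in $[N-L_2,N)$ for $t>0$. Then the two groups of pulses occupy disjoint rows and disjoint columns. Hence

$$\|\boldsymbol H_*\|_2\le1+o(1).\tag{4.2}$$

Each value of a truncated pulse occurs at least $N\big(\frac{1-|t|}2-\rho\big)$ times in the matrix. By (4.1), the sum of the squared moduli of these values is $(1+o(1))\,\tau|I|/\pi$, as one sees from a Riemann sum with step $\tau$. Since $\rho$ is arbitrarily small, we obtain

$$\|\boldsymbol H_*\|_{\mathrm F}^2\ge\big(1-d-\varepsilon'-o(1)\big)\,m.\tag{4.3}$$

3) *Projection onto the signal space.* Let $h$ be the orthogonal projection of $h_*\in\mathbb C^N$ onto the span of the vectors $(z_j^k)_{k=0}^{N-1}$, $j=1,\ldots,m$. By duality, there is $w\in\mathcal P_{N-1}$ with $\|w\|_{L^2}=1$ which vanishes at all nodes and satisfies

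$$\|h_*-h\|_2=\sum_kw_k\,h_*(k)=\sum_{(I,t)}\frac\tau\pi\int_{\mathbb R}\chi_I(x)\,W(x)\,\mathrm e^{-\mathrm imtx}\,\mathrm dx,\tag{4.4}$$

where $W(\xi):=\mathrm e^{-\mathrm im\xi}w(\mathrm e^{2\mathrm i\tau\xi})$. We have $|W|\le\sqrt N\,\mathrm e^{m|y|}$. By Lemma 2.3 (i), along a subsequence $\frac1m\log(|W|/\sqrt N)$ has a limit which is at most $u$.

Fix a pair $(I,t)$. We work in the upper half-plane if $t<0$ and in the lower half-plane if $t>0$, so that $|\mathrm e^{-\mathrm imt\xi}|=\mathrm e^{-m|ty|}$. Let $I'$ be a compact interval which contains $I$ in its interior and on which the relevant inequality $1-|t|<\ell^\pm$ still holds.

At points of $I'$ with $|x|<a$ we have $u<0$. At the other points of $I'$ we have $u=0$ and $\partial_{|y|}u=r^\pm\le1-\ell^\pm<|t|$. By compactness, there is $c_*>0$ such that

$$u(x+\mathrm iy)-|ty|\le-c_*|y|$$

for all $x\in I'$ and all small $y$ of the chosen sign. Fix such a $y\ne0$ with $|y|<c_*$ and $|y|+y^2<\operatorname{dist}(I,\mathbb R\setminus I')^2$.

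Because of the estimate

$$|\chi_I(x+\mathrm iy)|\le C\sqrt m\,\exp\big(m\,(y^2-\operatorname{dist}(x,I)^2)\big),$$

we may shift the integral in (4.4) to the line $\mathbb R+\mathrm iy$. For $x\in I'$, the integrand is at most $\sqrt N\exp(m(y^2-c_*|y|+o(1)))$ by (2.1). For $x\notin I'$, it is at most $C\sqrt{mN}\exp(m(|y|+y^2-\operatorname{dist}(x,I)^2))$. Hence $\|h_*-h\|_2\le\tau\sqrt N\,\mathrm e^{-cm}$ for large $m$.

The trajectory matrices of $h$ and $h_*$ therefore differ by at most $m\,\mathrm e^{-cm}$ in the Frobenius norm. So (4.2) and (4.3) hold for the exponential sum $h$ as well. An arbitrarily small change makes all its coefficients nonzero.

4) *Counting the singular values.* The trajectory matrix of $h$ has rank at most $m$. By Theorem 3.2, the indices $n\ge(1-d+\varepsilon')m$ contribute $o(1)$ to $\sum\sigma_n^2$.

Suppose that $\sigma_n<(1-\varepsilon)\sigma_1$ for some $n\le(1-d-\varepsilon)m$. Then at least $\varepsilon m$ of the other terms are below $(1-\varepsilon)\sigma_1^2$. With (4.2) we get

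$$\sum_n\sigma_n^2\le\big(1-d+\varepsilon'-\varepsilon^2+o(1)\big)\,m=\big(1-d-2\varepsilon'+o(1)\big)\,m.$$

For large $m$ this contradicts (4.3). ■

**Remark 4.2** Both proofs remain valid for repeated nodes, provided that (1.1) is replaced by a solution of the linear recurrence with characteristic polynomial $p(z)=\prod_j(z-z_j)$. Indeed, in Theorem 3.2 we used only that $\Lambda$ vanishes on the multiples of $p$ in $\mathcal P_{N-1}$. In Theorem 4.1 one projects onto the solution space of the recurrence, and $w$ is then a multiple of $p$. □

**Remark 4.3** Theorem 4.1 gives no bound on the coefficients, which may be very large compared with the samples. It also concerns only the case $M=m$. With further nodes, the unavoidable loss may exceed the one in Theorem 3.2. □

## 5 Consequences and examples

For noisy samples, ESPRIT works with the matrix $\boldsymbol H_{L,K}+\boldsymbol E$, where $\boldsymbol E$ is the trajectory matrix of the errors. Let $\tilde\sigma_n$ be the singular values of this perturbed matrix.

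**Corollary 5.1** *Let $\lambda\gamma<1$ and $0<\varepsilon<d$, and let $\eta$ be as in Theorem 3.2. Assume that $M\le L$ and that $m$ of the nodes form an $\eta$-cluster of type $(\lambda,\gamma)$.*

*(i) If $4\,\mathrm e^{-\eta m}\le\varepsilon_0\le1$ and $\|\boldsymbol E\|_2\le\varepsilon_0\sigma_1/4$, then the numerical rank with tolerance $\varepsilon_0$ is less than $M-(d-\varepsilon)m$.*

*(ii) The condition $2\|\boldsymbol E\|_2\le\sigma_M$ can hold only if $2\|\boldsymbol E\|_2\le\mathrm e^{-\eta m}\|\boldsymbol H_{L,K}\|_2$.*

*Proof.* For $n\ge M-(d-\varepsilon)m$, Theorem 3.2 and Weyl's inequality give $\tilde\sigma_n\le\varepsilon_0\sigma_1/2$ and $\tilde\sigma_1\ge3\sigma_1/4$. Hence $\tilde\sigma_n<\varepsilon_0\tilde\sigma_1$, which proves (i). Assertion (ii) is the case $n=M$ of Theorem 3.2. ■

Part (i) includes exact data. Part (ii) shows that, for such a cluster, a noise condition of the kind used in [15] requires exponentially accurate samples for every choice of coefficients.

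**Example 5.2** For $\gamma=0$ we have $x_0=(1-\kappa^2)^{-1/2}$ and $\int_1^{x_0}r\,\mathrm dx=\kappa x_0-\arcsin\kappa$. For $1\le\gamma<1/\lambda$ we have $x_0^2=\gamma/\lambda-\gamma^2$. Inserting these values in (1.4) gives

$$d(\lambda,0)=\frac2\pi\arcsin(1-\lambda),\qquad d(\lambda,\gamma)=\frac2\pi\Big(\arccos\sqrt{\lambda\gamma}-\sqrt{\lambda\gamma(1-\lambda\gamma)}\Big)\quad(1\le\gamma\le1/\lambda).$$

Table 5.1 lists some values of $1-d$. By (2.3), this fraction is nondecreasing in $\lambda$, which supports the choice $L\approx N/2$ recommended in [15]. In terms of the damping factor $\varphi=2\gamma m/N$, the threshold $\lambda\gamma=1$ reads $\varphi L\approx2m$. Below this threshold, the flat spectrum of the infinite Hankel matrix mentioned in Section 1 has no finite counterpart. □

| | $\lambda=1/10$ | $\lambda=1/4$ | $\lambda=1/3$ | $\lambda=1/2$ |
|---|---|---|---|---|
| $\gamma=0$ | 0.287 | 0.460 | 0.535 | 0.667 |
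| $\gamma=1$ | 0.396 | 0.609 | 0.692 | 0.818 |
| $\gamma=2$ | 0.550 | 0.818 | 0.908 | 1 |

Table 5.1: The asymptotically largest fraction $1-d(\lambda,\gamma)$ of a cluster that is counted by the numerical rank.

**Example 5.3** Let $z_j=\exp\big(2\pi\mathrm ij/(qN)\big)$ for $j=1,\ldots,m$, so that the angular spacing is the Rayleigh length $2\pi/N$ divided by $q$. The last condition in (1.3) holds with $\gamma=0$ as soon as $q\ge\pi/\eta$. Thus, for given $\varepsilon$, both theorems apply with a fixed, sufficiently large $q$, provided that $m$ and $N/m$ are large and $L/N$ is close to $\lambda$. The cluster may then extend over arbitrarily many Rayleigh lengths. □

**Example 5.4** A polynomial $h$ of degree $m-1$ solves the recurrence with $p(z)=(z-1)^m$. Let $L=\lceil N/2\rceil$, let $\varepsilon>0$, and let $m$ and $N/m$ be sufficiently large. The trajectory matrix has rank $m$. Nevertheless, by Remark 4.2, *every* such polynomial satisfies

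$$\sigma_n\le\mathrm e^{-\eta m}\sigma_1\qquad\big(n\ge(\tfrac23+\varepsilon)\,m\big)$$

with some $\eta=\eta(\varepsilon)>0$. For a suitable polynomial of degree less than $m$, one has $\sigma_n\ge(1-\varepsilon)\sigma_1$ for all $n\le(\frac23-\varepsilon)m$. □
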